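# A Short Proof of the Oracle Property for Penalized Weighted Least Absolute Deviations in the Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Kaplan–Meier weights allow the accelerated failure time model to be fitted to censored data by least absolute deviations. Wang, Wu and Yang gave an oracle theorem for an adaptively penalized version of this fit, with a fixed number of bounded covariates and independent censoring. We give a short proof from one exact martingale identity and convexity. It imports no limit theorem for Kaplan–Meier integrals or for the unpenalized estimator, needs no stochastic equicontinuity, and drops two of the original assumptions. We make explicit one assumption used tacitly in the original proof, namely that the stated curvature matrix is the Hessian of the expected loss. The limiting covariance is the original one when the censoring distribution is continuous, and corrects it when there are atoms. Two examples show that the theorem fails without these qualifications.

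**Keywords** Convexity, Kaplan–Meier weights, least absolute deviation, martingale, oracle property, survival analysis

**MR(2010) Subject Classification** 62N01, 62N02, 62F12

## 1 Introduction

Penalization selects the variables of a regression model and estimates their effects in a single fit. Familiar procedures are the Lasso (Tibshirani [18]), the SCAD (Fan and Li [5]), the adaptive Lasso (Zou [21]), the MCP (Zhang [20]) and the one-step linearization of a nonconvex penalty (Zou and Li [22]). A procedure has the oracle property if it removes the irrelevant variables with probability tending to one, and estimates the other coefficients as accurately as if the true model were known.

For the accelerated failure time (AFT) model, Huang et al. [8] studied the least absolute deviation estimator with Kaplan–Meier weights (WLAD). Wang, Wu and Yang [19] added a linearized nonconvex penalty, and their main result is the oracle property of the resulting adaptive penalized WLAD (APWLAD) estimator. Their proof, the only one we know, uses five outside results:

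- a quadratic expansion from [8];
- the $\sqrt n$-consistency of the WLAD estimator;
- the central limit theorem for Kaplan–Meier integrals of Stute [16], which builds on Stute [15];
- a uniform linearization of the discontinuous score from Koenker and Zhao [11];
- an argmin theorem of Knight [9].

In this paper, we prove the oracle property without any of them. Beyond basic probability, we use only the isometry for counting process martingales and the convexity lemma. Both are stated in the Appendix.

There are two simplifications. First, given all failure times and covariates, the next subject to be censored is drawn uniformly from the risk set. Passing its weight to the other subjects at risk is therefore a fair game. So a Kaplan–Meier sum is exactly the complete-data sum minus a martingale, apart from one term for the last subject. One application of this identity gives the whole local expansion of the loss. Second, we never differentiate the loss. A convex function that is bounded on a ball cannot be steep well inside it, so a steep penalty must produce exact zeros.

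The ingredients have earlier sources. Redistribution of weight to the right is due to Efron [4]. The censoring-martingale form of the influence function appears in Robins and Rotnitzky [13] and Bang and Tsiatis [2]. Gill [7] controlled the tail of the product-limit estimator by martingale inequalities. Akritas [1] used Gill's methods to weaken Stute's assumptions for functions of the failure time alone, and his theorem is the closest predecessor of our Lemma A.1. Quantile transformations were used to handle atoms by Stute and Wang [17]. Our arguments for consistency and normality follow Pollard [12], whose method was applied to penalized estimators with uncensored data by Knight and Fu [10] and Rocha et al. [14]. The sparsity argument is an instance of exact penalization (Clarke [3]). Our contribution is the short route through these ideas.

The theorem printed in [19] needs two qualifications. Its proof tacitly interchanges a limit and an expectation, which we record as Condition (H). Its covariance formula can also fail when the censoring distribution has atoms, so we give one that is valid with or without atoms.

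Section 2 defines the estimator and Section 3 states the results. Section 4 shows by example that the two qualifications cannot be omitted. Section 5 is a closing remark, and the Appendix contains the proofs.

## 2 Method

Let $T$ and $C$ be the failure and censoring times on a transformed scale, and suppose that

$$T=\beta_0^\top X+\varepsilon,\qquad X\in\mathbb R^d, \tag{2.1}$$

with $d$ fixed. The data are $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The subscript $(i)$ refers to the data sorted by $Y$, with the usual rule that failures precede censorings at ties. The Kaplan–Meier weights and the WLAD loss are

$$w_i=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}},\qquad L_n(\beta)=\sum_{i=1}^n w_i|Y_{(i)}-\beta^\top X_{(i)}|. \tag{2.2}$$

The initial estimator $\beta^0$ is either a minimizer of $L_n$ or any $\sqrt n$-consistent estimator of $\beta_0$. The APWLAD estimator $\hat\beta$ is any measurable minimizer of

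$$Q_n(\beta)=L_n(\beta)+\sum_{j=1}^d p_{nj}|\beta_j|,\qquad p_{nj}=p'_{\lambda_n}(|\beta_j^0|). \tag{2.3}$$

As in [19], $p'_\lambda$ is nonnegative and, for a constant $a>0$,

$$p'_\lambda(t)\ge\lambda-t/a\quad(0\le t<a\lambda),\qquad p'_\lambda(t)=0\quad(t\ge a\lambda), \tag{2.4}$$

where $p'_\lambda(0)$ means the right limit. Minimizers of $L_n$ and $Q_n$ exist because both functions are nonnegative, convex and piecewise linear. They need not be unique.

## 3 Asymptotic Properties

Let $F$, $G$ and $H$ be the distribution functions of $T$, $C$ and $Y$, with right end points $\tau_T$, $\tau_C$ and $\tau_Y$. Write $\tilde H^0(y)=\Pr(Y\le y,\delta=0)$, and let $F_\varepsilon(\cdot|x)$ and $f_\varepsilon(\cdot|x)$ be the conditional distribution function and density of $\varepsilon$. Put

$$\gamma_0(y)=\exp\Big\{\int_{v<y}\frac{\tilde H^0(dv)}{1-H(v)}\Big\},\qquad A=2E[XX^\top f_\varepsilon(0|X)].$$

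Define

$$\phi=X\operatorname{sgn}(\varepsilon),\qquad \theta=-\log\{1-G(T-)\},\qquad m(s)=E(\phi\mid\theta\ge s),$$

where a mean conditional on a null event is taken to be zero, and let

$$\Sigma=E(\phi\phi^\top)+E\int_0^\theta e^s\{\phi-m(s)\}\{\phi-m(s)\}^\top ds. \tag{3.1}$$

When $G$ is continuous, $\Sigma$ is the matrix used in [19], as we check at the end of the Appendix. That matrix is the covariance of Stute's influence function

$$\varphi=\phi\gamma_0(Y)\delta+\gamma_1(Y)(1-\delta)-\gamma_2(Y), \tag{3.2}$$

in which

$$\gamma_1(y)=\frac{E[\phi\gamma_0(Y)\delta I(Y>y)]}{1-H(y)},\qquad \gamma_2(y)=\int_{v<y}\frac{\gamma_1(v)\tilde H^0(dv)}{1-H(v)}.$$

Suppose that exactly the first $d_0$ components of $\beta_0$ are nonzero. Write $\beta_0=(\beta_{10}^\top,0^\top)^\top$, and partition other vectors and matrices in the same way. The conditions are as follows.

(C1) For almost every $x$, $F_\varepsilon(0|x)=1/2$ and $f_\varepsilon(\cdot|x)$ is continuous near zero.

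(C2) $C$ is independent of $(T,X)$.

(C3) Either $\tau_T<\tau_C$, or both end points are infinite.

(C4) $A$ is finite and invertible.

(C5′) $X$ is bounded and $E[\|X\|^2\gamma_0^2(Y)\delta]<\infty$.

(H) For every $u\in\mathbb R^d$, $\;nE(|\varepsilon-n^{-1/2}u^\top X|-|\varepsilon|)\to\frac12u^\top Au$.

Conditions (C1)–(C4) are those of [19], and (C5′) is part of their (C5). We do not need the rest of (C5), which consists of an end point restriction on $\beta_0^\top X$ and Stute's tail integrability condition.

Condition (H) says that $A$ is the Hessian of the expected loss. Under (C1), its left side equals

$$2E\int_0^{u^\top X}\sqrt n\{F_\varepsilon(t/\sqrt n\,|X)-F_\varepsilon(0|X)\}\,dt,$$

so (H) only permits the limit to be taken inside the expectation. By dominated convergence, it holds if $E[\|X\|^2\sup_{|t|\le t_0}f_\varepsilon(t|X)]<\infty$ for some $t_0>0$. In particular, it holds if the densities are uniformly bounded near zero, or if the continuity in (C1) is uniform in $x$. Section 5 shows that (H) is equivalent to the limit from which the proof in [19] starts.

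**Theorem 3.1** (Consistency) *Suppose that* (C1)–(C4), (C5′) *and* (H) *hold and that $\lambda_n\to0$. Then $\|\hat\beta-\beta_0\|=O_P(n^{-1/2})$, and the same is true of every measurable minimizer of $L_n$.*

Both rates come from one level set of $L_n$, so the initial estimator needs no separate theory.

**Lemma 3.2** (Sparsity) *Under the assumptions of Theorem 3.1, if also $\sqrt n\lambda_n\to\infty$, then $\Pr(\hat\beta_2=0)\to1$.*

The proof compares the loss at three collinear points. Completing a square then gives the main result.

**Theorem 3.3** (Oracle property) *Suppose that* (C1)–(C4), (C5′) *and* (H) *hold, that $\lambda_n\to0$ and that $\sqrt n\lambda_n\to\infty$. Then, with $\Sigma$ given by* (3.1),

(1) *Sparsity:* $\Pr(\hat\beta_2=0)\to1$;

(2) *Asymptotic normality:* $\sqrt n(\hat\beta_1-\beta_{10})\xrightarrow{D}N(0,A_{11}^{-1}\Sigma_{11}A_{11}^{-1})$.

## 4 Examples

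These examples explain the two qualifications and are not used in the proofs. Both satisfy (C1)–(C5) as printed in [19]. In both, $d=d_0=1$, $\lambda_n\to0$ and $\beta^0$ is the WLAD estimator.

**Example 4.1** Condition (H) cannot be omitted. Let $\beta_0=1$, $V\sim U(0,1)$, $X=1+V$ and $C\sim U(4,5)$. Take

$$f_\varepsilon(t|X)=\frac14I(|t|\le1)+\frac1{2V^2}\,\omega(t/V^2),$$

where $\omega$ is a continuous even density that vanishes at $0$ and outside $[-1,1]$. No subject is censored, $A=EX^2/2$ and $\Sigma=EX^2$. Also $\Pr(|\varepsilon|\le t)\ge\sqrt t/2$ for $0<t\le1$.

Put $Z_n(u)=n\{L_n(\beta_0+u/\sqrt n)-L_n(\beta_0)\}$. For $u\ne0$ and $t_n=|u|/(2\sqrt n)\le1$, the symmetry of the errors gives

$$EZ_n(u)=nE(2t_nX-|\varepsilon|)_+\ge nt_n^{3/2}/2\to\infty,$$

while $\operatorname{Var}Z_n(u)\le4u^2$. Hence the interval $\{Z_n\le0\}$ shrinks to $\{0\}$ in probability. As in the proof of Theorem 3.1, it contains $\sqrt n(\hat\beta-\beta_0)$ with probability tending to one. Thus $\sqrt n(\hat\beta-\beta_0)\xrightarrow{P}0$, although $A^{-2}\Sigma>0$.

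**Example 4.2** When $G$ has atoms, $\Sigma$ cannot in general be replaced by $\operatorname{Cov}(\varphi)$. Let $X=1$, $T\sim U(2,3)$ and $\Pr(C=1)=\Pr(C=4)=1/2$, so that $\beta_0=5/2$ and $A=2$. With probability tending to one, $\hat\beta$ is a median of the uncensored observations, of which there are about $n/2$. Its limiting variance is therefore $2A^{-2}$.

This agrees with (3.1), where $\theta=\log2$, $m=0$ and $\Sigma=2$. In (3.2), however, $\gamma_0(Y)=e$ for uncensored subjects and the last two terms vanish. Thus $\operatorname{Var}(\varphi)=e^2/2\ne2$.

## 5 Remark

The proof in [19] starts from the limit $I_{1n}\xrightarrow{P}\frac12u^\top Au$. In the notation of (A.6) below, $I_{1n}=\sqrt n\sum_iw_i(g_n-g)(Y_{(i)},X_{(i)})$. Lemma A.1 does not use (H), and applying it to $g_n-g$ gives $I_{1n}=\sqrt nEg_n+o_P(1)$. That limit therefore holds for all $u$ if and only if (H) does. So Theorem 3.3 covers every model for which the original argument is valid.

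## Appendix

We use a time scale on which censoring has unit hazard. By (C2), we may take $C_i=G^{-1}(1-e^{-\xi_i})$, where the $\xi_i$ are independent standard exponential variables, independent of all the $(T_j,X_j)$. Almost surely, each $\theta_j$ is finite by (C3), and $C_i<T_j$ if and only if $\xi_i<\theta_j$. Put $\eta_i=\min(\theta_i,\xi_i)$ and

$$R_i(s)=I(\eta_i\ge s),\qquad N_i(s)=I(\eta_i\le s,\ \delta_i=0),\qquad M_i(s)=N_i(s)-\int_0^sR_i(v)\,dv.$$

Write $r=\sum_iR_i$ and $N=\sum_iN_i$. Almost surely, no censored $\eta_i$ is tied with another $\eta_j$.

Take the filtration generated by the $N_i$, with all $(T_i,X_i)$ known at time zero. The $M_i$ are orthogonal martingales. For predictable $K_i$, the standard isometry ([6, Chapter 2]) states that

$$E\Big(\sum_i\int K_i\,dM_i\Big)^2=\int E\sum_iR_iK_i^2\,ds \tag{A.1}$$

whenever the right side is finite, and the stochastic integrals then have mean zero given the information at time zero. Integrals without limits are over $(0,\infty)$.

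We next rewrite the moment condition. Since $\tilde H^0(dv)=\{1-F(v)\}G(dv)$,

$$\log\gamma_0(T)=\int_{v<T}\frac{G(dv)}{1-G(v)}\ge\theta.$$

Indeed, the continuous parts of the two sides agree, and an atom of hazard $q$ contributes $q/(1-q)\ge-\log(1-q)$. As $E(\delta|T,X)=e^{-\theta}$, (C5′) gives $E(\|X\|^2e^\theta)<\infty$. Moreover $E\{R_1(s)|T_1,X_1\}=e^{-s}I(\theta_1\ge s)$. Hence $\rho(s)=e^{2s}E\{R_1(s)\|X_1\|^2\}$ satisfies

$$\int\rho(s)\,ds=\tfrac12E\{\|X\|^2(e^{2\eta}-1)\}=E\{\|X\|^2(e^\theta-1)\}<\infty. \tag{A.2}$$

**Lemma A.1** *Assume* (C2), (C3) *and* (C5′). *Let $g_n$ and $g$ be real functions of $(T,X)$ such that $g_n\to g$ almost surely and $|g_n|\le b\|X\|$ for a constant $b$. Put $h_i(s)=e^s\{g(T_i,X_i)-E(g\mid\theta\ge s)\}$. Then*

$$\sqrt n\Big\{\sum_iw_ig_n(Y_{(i)},X_{(i)})-Eg_n\Big\}=\frac1{\sqrt n}\sum_i\Big\{g(T_i,X_i)-Eg-\int h_i\,dM_i\Big\}+o_P(1).$$

*Proof* *Step 1: an exact identity.* Telescoping in (2.2) gives

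$$nw_i=\delta_{(i)}\prod_{j<i}\Big(\frac{n-j+1}{n-j}\Big)^{1-\delta_{(j)}}.$$

The weights thus depend only on which censored subjects precede each uncensored one, and this is the same on both time scales. So subject $i$ has weight $\delta_ik(\eta_i)/n$, where

$$k(s)=\prod_{v<s:\ \Delta N(v)=1}\frac{r(v)}{r(v)-1}\quad\text{if }r(s)\ge1,\qquad k(s)=0\quad\text{otherwise}.$$

Equivalently, every subject starts with mass $1$. A subject that fails keeps its mass, and a censored subject divides its mass equally among the others at risk. Each subject at risk at time $s$ then holds mass $k(s)$.

Write $g_{ni}=g_n(T_i,X_i)$ and $\bar g_n=\sum_iR_ig_{ni}/r$. If subject $i$ is censored at a time when $r\ge2$, the mass-weighted sum of the $g_{nj}$ decreases by

$$K_i:=kr\bar g_n-\frac{kr}{r-1}(r\bar g_n-g_{ni})=\frac{kr}{r-1}(g_{ni}-\bar g_n).$$

Set $K_i=0$ when $r\le1$. The processes $K_i$ are predictable and $\sum_iR_iK_i=0$, so $\sum_i\int K_i\,dN_i=\sum_i\int K_i\,dM_i$. Adding up the changes gives

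$$n\sum_iw_ig_n(Y_{(i)},X_{(i)})=\sum_ig_{ni}-\sum_i\int K_i\,dM_i-\ell_n. \tag{A.3}$$

Here $\ell_n=k(\eta_i)g_{ni}$ if the last subject $i$ is censored, in which case its mass is lost, and $\ell_n=0$ otherwise.

*Step 2: the size of $k$.* The bounded positive process

$$U(s)=e^{-s}\prod_{v\le s:\ \Delta N(v)=1}\{1+1/r(v)\}$$

starts at $1$ and satisfies $dU=U(s-)(dN/r-ds)$, with $0/0=0$. Since $N$ has intensity $r$, $U$ is a supermartingale. The values $r(v)$ in the product for $k$ are distinct integers greater than $1$, so

$$e^{-s}k(s)\le U(s-)\prod_{j\ge2}(1-j^{-2})^{-1}=2U(s-).$$

Put $\kappa_n=\sup_se^{-s}k(s)$. The maximal inequality for nonnegative supermartingales yields

$$\Pr(\kappa_n>c)\le2/c\qquad(c>0). \tag{A.4}$$

By (A.2), the variables $e^{\eta_i}\|X_i\|$ are i.i.d. and square integrable. Therefore $|\ell_n|\le b\kappa_n\max_ie^{\eta_i}\|X_i\|=o_P(\sqrt n)$.

Now fix $s$ with $\pi(s):=\Pr(\eta\ge s)>0$. By the Glivenko–Cantelli theorem, $-n\log(1-1/r)\to1/\pi$ uniformly on $[0,s]$, almost surely. Since $E\,dN_1(v)=\pi(v)\,dv$, the law of large numbers gives

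$$\log k(s)=\frac1n\int_{[0,s)}\frac{dN}{\pi}+o_P(1)\xrightarrow{P}s.$$

Also $\bar g_n(s)\xrightarrow{P}E(g\mid\theta\ge s)$ by Chebyshev's inequality. Hence $K_1(s)-h_1(s)\xrightarrow{P}0$.

*Step 3: replacing $K_i$ by $h_i$.* Fix $c>0$, and let $J(s)=I\{k(s)\le ce^s\}$, a predictable process. By (A.1) and exchangeability,

$$E\Big\{\frac1{\sqrt n}\sum_i\int J(K_i-h_i)\,dM_i\Big\}^2=\int E\{JR_1(K_1-h_1)^2\}\,ds. \tag{A.5}$$

The integrand on the right is zero if $\pi(s)=0$. Otherwise it tends to zero by Step 2 and bounded convergence, because $X$ is bounded. Centering reduces a second moment and $r/(r-1)\le2$, so

$$E(JR_1K_1^2)=\frac1nE\Big(J\sum_iR_iK_i^2\Big)\le4c^2b^2\rho(s),\qquad E(R_1h_1^2)\le b^2\rho(s).$$

By (A.2) and dominated convergence, (A.5) tends to zero. By (A.4), $J\equiv1$ with probability at least $1-2/c$. As $c$ is arbitrary, $\sum_i\int(K_i-h_i)\,dM_i=o_P(\sqrt n)$.

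Finally, $E(g_n-g)^2\to0$ gives $\sum_i(g_{ni}-Eg_n)=\sum_i\{g(T_i,X_i)-Eg\}+o_P(\sqrt n)$. Substitution in (A.3) proves the lemma. □

*Proof of Theorem* 3.1 Define the convex function $Z_n(u)=n\{L_n(\beta_0+u/\sqrt n)-L_n(\beta_0)\}$. For fixed $u$, take

$$g_n=\sqrt n\,(|\varepsilon-n^{-1/2}u^\top X|-|\varepsilon|),\qquad g=-u^\top\phi. \tag{A.6}$$

Then $|g_n|\le\|u\|\|X\|$, and (C1) gives $g_n\to g$ almost surely and $Eg=0$. Lemma A.1 and (H) show that $Z_n(u)=q_n(u)+o_P(1)$, where

$$q_n(u)=\tfrac12u^\top Au-u^\top S_n,\qquad S_n=\frac1{\sqrt n}\sum_i\psi_i,\qquad \psi_i=\phi_i-\int e^s\{\phi_i-m(s)\}\,dM_i(s).$$

The $\psi_i$ are i.i.d. with mean zero. Since $\phi_i$ is known at time zero, (A.1) shows that their covariance is (3.1). Thus $S_n\xrightarrow{D}N(0,\Sigma)$ by the classical central limit theorem.

The convexity lemma (Pollard [12]) states that if random convex functions on $\mathbb R^d$ converge in probability at each point to a finite nonrandom function, then they converge uniformly on compact sets in probability. Applied to $Z_n(u)+u^\top S_n$, it gives

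$$\sup_{\|u\|\le B}|Z_n(u)-q_n(u)|\xrightarrow{P}0\qquad\text{for every }B>0. \tag{A.7}$$

The least eigenvalue $\alpha$ of $A$ is positive by (C4), and

$$\inf_{\|u\|=B}Z_n(u)\ge\alpha B^2/2-B\|S_n\|-o_P(1).$$

For large $B$, this is positive with probability arbitrarily close to one for all large $n$. The convex set $\mathcal C_n=\{u:Z_n(u)\le0\}$ contains $0$, so it then lies inside the sphere. Hence $\sup_{u\in\mathcal C_n}\|u\|=O_P(1)$.

If $\beta$ minimizes $L_n$, then $\sqrt n(\beta-\beta_0)\in\mathcal C_n$. So $\beta^0$ is $\sqrt n$-consistent for either choice of initial estimator. By (2.4) and $\lambda_n\to0$, with probability tending to one, $p_{nj}=0$ for all $j\le d_0$. On that event,

$$L_n(\hat\beta)\le Q_n(\hat\beta)\le Q_n(\beta_0)=L_n(\beta_0).$$

Thus $\hat u=\sqrt n(\hat\beta-\beta_0)$ also lies in $\mathcal C_n$, and $\hat u=O_P(1)$. □

*Proof of Lemma* 3.2 For $j>d_0$, we have $\beta_j^0=O_P(n^{-1/2})=o_P(\lambda_n)$. By (2.4), the event

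$$\Omega_n=\{p_{nj}=0\text{ for all }j\le d_0,\ \ p_{nj}\ge\lambda_n/2\text{ for all }j>d_0\}$$

has probability tending to one. On $\Omega_n$, $\hat u$ minimizes $Z_n(u)+\sqrt n\sum_{j>d_0}p_{nj}|u_j|$.

Suppose that $\Omega_n$ occurs and $t=\sum_{j>d_0}|\hat u_j|>0$. Put $\bar u=(\hat u_1^\top,0^\top)^\top$ and $v=(\bar u-\hat u)/t$, so that $\|v\|\le1$. Convexity along the line through $\hat u$ and $\bar u$, followed by the optimality of $\hat u$, gives

$$Z_n(\bar u+v)-Z_n(\bar u)\ \ge\ \frac{Z_n(\bar u)-Z_n(\hat u)}{t}\ \ge\ \frac{\sqrt n\lambda_n}{2}.$$

The left side is at most $2\sup\{|Z_n(u)|:\|u\|\le\|\hat u\|+1\}$, which is $O_P(1)$ by (A.7) and Theorem 3.1. The right side tends to infinity. Therefore $\Pr(t>0)\to0$. □

*Proof of Theorem* 3.3 Part (1) is Lemma 3.2. For part (2), define $u^*$ by $u_1^*=A_{11}^{-1}S_{n1}$ and $u_2^*=0$. On $\Omega_n\cap\{\hat u_2=0\}$ the penalty vanishes at both $\hat u$ and $u^*$, so $Z_n(\hat u)\le Z_n(u^*)$. Both vectors are $O_P(1)$. On this event, (A.7) therefore yields

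$$\tfrac12(\hat u_1-u_1^*)^\top A_{11}(\hat u_1-u_1^*)=q_n(\hat u)-q_n(u^*)\le o_P(1).$$

As $A_{11}$ is positive definite,

$$\hat u_1=A_{11}^{-1}S_{n1}+o_P(1)\xrightarrow{D}N(0,A_{11}^{-1}\Sigma_{11}A_{11}^{-1}).\qquad\square$$

*Proof that $\Sigma=\operatorname{Cov}(\varphi)$ for continuous $G$* Evaluating the integral in the definition of $\psi$ gives

$$\psi=\delta e^\eta\phi+(1-\delta)e^\eta m(\eta)-\int_0^\eta e^sm(s)\,ds.$$

Put $s(v)=-\log\{1-G(v)\}$. Then $\eta=s(Y)$, and $\tilde H^0(dv)/\{1-H(v)\}=ds(v)$ for $v<\tau_Y$. It follows that $\gamma_0(Y)=e^\eta$ and $\gamma_1(v)=e^{s(v)}E(\phi\mid T>v)$. The last conditional mean equals $m(s(v))$ unless $s(v)$ is an atom of $\theta$, and such $v$ form a $G$-null set. The three terms of $\psi$ are thus the three terms of (3.2), so $\psi=\varphi$ almost surely. □
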